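\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{\Phi}}

\begin{document}

\begin{center}
\textbf{Wick-Corrected Moment Inequalities and Sharp Tail Comparisons\\ for Gaussian Maxima}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(X,Y\in\R^k\) be centered Gaussian vectors with \(\E[(X_i\pm X_j)^2]\leq\E[(Y_i\pm Y_j)^2]\) for all \(i,j\) and both signs. It is known that the moments of order \(m\geq1\) of \(\max_i|X_i|\) are then at most those of \(\max_i|Y_i|.\) This paper shows that each \(|Y_i|^m\) can be lowered to a truncated Wick power. In particular, with \(\delta_i=\E[Y_i^2]-\E[X_i^2]\) and \(m\geq2,\)
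\[\E[\max_i|X_i|^m]\leq\E[\max_i(Y_i^2-(m-1)\delta_i)_+^{m/2}],\]
and the constant \(m-1\) is optimal. The same hypothesis controls tail probabilities. For \(k\geq3,\) the ratio \(\Pp(\max_i|X_i|>t)/\Pp(\max_i|Y_i|>t)\) is \(O(\log\log k)\) uniformly in \(t,\) and it is at most \(1\) once \(t\geq\sqrt{(k-2)\max_i\E[Y_i^2]}.\) Both the order \(\log\log k\) and the number \(k-2\) are optimal. The analogous results for one-sided maxima hold under the Sudakov-Fernique condition with ordered variances.
\end{abstract}

\section{Introduction}

Comparison inequalities bound the supremum of a Gaussian process by that of a second process with larger increments. As usual, the main case is a finite index set. Throughout, \(X,Y\in\R^k\) are centered Gaussian vectors with covariances \(\Sigma^X,\Sigma^Y,\) and
\[\Delta=\Sigma^Y-\Sigma^X,\qquad\delta_i=\Delta_{ii},\qquad M_1(x)=\max_{1\leq i\leq k}x_i,\qquad M_2(x)=\max_{1\leq i\leq k}|x_i|.\]
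The letters \(g,g',\xi_1,\xi_2,\dots\) denote independent standard normal variables, \(\phi\) their density, and \(\oP(x)=\Pp(g>x).\)

The increment condition \(\E[(X_i-X_j)^2]\leq\E[(Y_i-Y_j)^2]\) reads \(2\Delta_{ij}\leq\delta_i+\delta_j.\) When it holds for all \(i,j,\) the Sudakov-Fernique inequality gives
\begin{equation}\label{sf}\tag{Sud-Fer}
\E[M_1(X)]\leq\E[M_1(Y)],
\end{equation}
and if moreover every \(\delta_i\) vanishes, Slepian's inequality gives
\begin{equation}\label{sle}\tag{Sle}
\Pp(M_1(X)>t)\leq\Pp(M_1(Y)>t)\qquad(t\in\R)
\end{equation}
(see section 7.2 in Vershynin~\cite{vershynin}). This paper studies unequal but ordered variances, under one of the following two conditions:
\begin{align}
&\delta_i\geq0,\quad2\Delta_{ij}\leq\delta_i+\delta_j&&(1\leq i,j\leq k),\label{c1}\tag{C1}\\
&2|\Delta_{ij}|\leq\delta_i+\delta_j&&(1\leq i,j\leq k).\label{c2}\tag{C2}
\end{align}
The main theorem of Diaconu~\cite{diaconu} states that (\ref{c2}) implies
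\begin{equation}\label{dia}\tag{Dia}
\E[M_2(X)^m]\leq\E[M_2(Y)^m]\qquad(m\geq1).
\end{equation}
Vitale~\cite{vitale} proved that (\ref{c1}) implies
\begin{equation}\label{vit}\tag{Vit}
\E[F(M_1(X+\mu))]\leq\E[F(M_1(Y+\mu))]
\end{equation}
for all \(\mu\in\R^k\) and all nondecreasing convex \(F\) that are bounded below. Now (\ref{c2}) is exactly (\ref{c1}) for the vectors \((X,-X),(Y,-Y)\in\R^{2k},\) a reduction referred to below as \emph{doubling}. Hence (\ref{vit}) contains (\ref{dia}).

These results leave two questions open. The first concerns the excess variances \(\delta_i,\) of which only the signs are used: already for \(k=1,\) the ratio of the two sides of (\ref{dia}) can be exponential in \(m.\) For exponential moments this loss is removed by Mourtada's theorem on the Wills functional~\cite{wills}, which says that the increment condition implies
\begin{equation}\label{mou}\tag{Mou}
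\E[\max_ie^{X_i-\Sigma^X_{ii}/2}]\leq\E[\max_ie^{Y_i-\Sigma^Y_{ii}/2}].
\end{equation}
What is the right correction for powers? (A comparison of another kind for squares is due to Chevet: see Gu\'edon and Souli~\cite{guedon}.)

The second question is what remains of (\ref{sle}). Vitale~\cite{vitale} pointed out that equality of variances is restrictive, and obtained an integrated tail inequality as a substitute. Cohen and Fogarty~\cite{cohen} conjectured that under (\ref{c1}) the tails are ordered above the median of \(M_1(Y).\) Fogarty~\cite{fogarty} refuted this with a two-dimensional example, and proved it when \(\Delta\) is positive semidefinite. For convex index sets, Mourtada~\cite{smallball} compared the distribution functions of oscillations up to a constant dilation of the level and a constant power of the probability.

The basic tool for both questions is Gaussian interpolation. Call a function on \([u_0,u_1]\times\R^d\) \emph{moderate} if it is \(C^2\) and its partial derivatives of orders \(0,1,2\) at \((u,x)\) are bounded by \(Ce^{C|x|}\) for some \(C.\) Lemma 7.2.7 in~\cite{vershynin} and the chain rule give the following.

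\begin{lemma}[Gaussian Interpolation]\label{gi}
Take \(X,Y\) independent, and let \(Z(u)=\sqrt{1-u}\,X+\sqrt u\,Y.\) If \(0\leq u_0<u_1\leq1\) and \(f\) is moderate on \([u_0,u_1]\times\R^k,\) then for \(u_0<u<u_1,\)
\begin{equation}\label{GI}\tag{GI}
\frac{d}{du}\E[f(u,Z(u))]=\E\Big[\Big(\partial_uf+\frac12\sum_{i,j}\Delta_{ij}\partial_i\partial_jf\Big)(u,Z(u))\Big].
\end{equation}
\end{lemma}

For \(m>0\) and \(y,\delta\geq0,\) define the Wick power
\[H_m(y,\delta)=\E[(y+\mathrm{i}\sqrt\delta\,g)^m],\]
using the principal branch. It is real, and for integer \(m\) it is a Hermite polynomial: \(H_2=y^2-\delta,\) \(H_3=y^3-3\delta y.\) When \(m\geq1,\) the function \(H_m(\cdot,1)\) has a largest zero \(z_m\geq0\) (see Lemma~\ref{hermite}; \(z_1=0\)). For \(y\in\R,\) put
\[W_m(y,\delta)=\begin{cases}H_m(y,\delta),&y>z_m\sqrt\delta,\\0,&y\leq z_m\sqrt\delta.\end{cases}\]
Lemma~\ref{hermite} also shows that \(0\leq W_m(y,\delta)<y^m\) whenever \(m>1\) and \(y,\delta>0.\) The next result therefore sharpens (\ref{dia}), as well as (\ref{vit}) for powers, with no further hypothesis.

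\begin{theorem}\label{moments}
\((a)\) If (\ref{c1}) holds, then for all \(m\geq1\) and \(\mu\in\R^k,\)
\begin{equation}\label{wick1}
\E[\max_i(X_i+\mu_i)_+^m]\leq\E[\max_iW_m(Y_i+\mu_i,\delta_i)].
\end{equation}
\((b)\) If (\ref{c2}) holds, then
\begin{align}
\E[\max_i|X_i|^m]&\leq\E[\max_iW_m(|Y_i|,\delta_i)]&&(m\geq1),\label{wick2}\\
\E[\max_i|X_i|^m]&\leq\E[\max_i(Y_i^2-(m-1)\delta_i)_+^{m/2}]&&(m\geq2).\label{wick3}
\end{align}
For no \(m\geq2\) can the constant \(m-1\) in (\ref{wick3}) be increased.

\noindent\((c)\) For every \(0<m<1,\) the inequality in (\ref{dia}) can fail under (\ref{c2}), whereas (\ref{c2}) does imply
\[\E[M_2(X)^m]\leq\E[H_m(M_2(Y),\max_i\delta_i)].\]
\end{theorem}

The next two theorems concern tails. In each, \(\nu=1\) is the one-sided case and \(\nu=2\) the two-sided one.

\begin{theorem}\label{tails}
Let \(\nu\in\{1,2\},\) and suppose \(X,Y\in\R^k\) satisfy \((\mathrm{C}\nu).\)

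\noindent\((a)\) Let \(0\leq a\leq b\) be such that \(a^2\leq\delta_i\leq b^2\) for all \(i.\) Let \(\zeta\) be independent of \(X,\) with law the mixture of the laws of \(a|g|\) and \(-b|g|\) in proportions \(\frac a{a+b}\) and \(\frac b{a+b}\) (\(\zeta=0\) if \(b=0\)). Then
\[\Pp(M_\nu(X)+\zeta>t)\leq\Pp(M_\nu(Y)>t)\qquad(t\in\R).\]
\((b)\) For all \(t\in\R,\)
\[\Pp(M_\nu(X)>t)\leq\big(34+5\log(1+2\log(\nu k))\big)\cdot\Pp(M_\nu(Y)>t).\]
\((c)\) The order of this factor is optimal. There is an absolute constant \(c>0\) such that for every \(k\geq3,\) some \(X,Y\in\R^k\) satisfying \((\mathrm{C}\nu)\) and some \(t>0\) have
\[\Pp(M_\nu(X)>t)\geq c\log\log k\cdot\Pp(M_\nu(Y)>t)>0.\]
\end{theorem}

Part \((a)\) is free of the dimension, and for \(\nu=1,b=0\) it is (\ref{sle}). Part \((c)\) shows that the conjecture of Cohen and Fogarty stays false even if an arbitrary constant factor is allowed. Exact ordering does hold far enough in the tail, and the level at which it starts can be determined.

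\begin{theorem}\label{threshold}
Let \(\nu\in\{1,2\}\) and \(k\geq3.\) Suppose \(X,Y\in\R^k\) satisfy \((\mathrm{C}\nu),\) and let \(\sigma=\max_i(\Sigma^Y_{ii})^{1/2}.\) Then
\[\Pp(M_\nu(X)>t)\leq\Pp(M_\nu(Y)>t)\qquad\text{for all }t\geq\sigma\sqrt{k-2}.\]
For each such \(\nu\) and \(k,\) this becomes false if \(\sqrt{k-2}\) is replaced by a smaller number.
\end{theorem}

The proofs of Theorems~\ref{moments} and~\ref{tails} start from the smooth maximum in Chatterjee's proof of (\ref{sf})~\cite{chatterjee}. Here each coordinate is first passed through its own time-dependent function, chosen to absorb the term of (\ref{GI}) that comes from \(\delta_i.\) As a result, two coordinates tying for the maximum may have different slopes \(q_i,q_j\geq0,\) and the increment condition only bounds their contribution from below by a positive multiple of
\[(q_i-q_j)(\delta_iq_i-\delta_jq_j).\]
This is nonnegative if the larger excess variance comes with the larger slope. For Wick powers, that property follows from a Tur\'an inequality. Theorem~\ref{threshold} rests instead on a bound for Gaussian barycenters of convex sets.

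Section~\ref{main} opens with a corollary. Subsections~\ref{p1}, \ref{p2} and \ref{p3} prove the three theorems, and subsection~\ref{aux} contains the four lemmas that they use.

\section{Comparisons via Time-Dependent Interpolation}\label{main}

Both (\ref{c1}) and (\ref{c2}) pass to subvectors. Theorem~\ref{tails}\((a)\) can thus be applied to one range of excess variances at a time, which gives a tail comparison that does not depend on \(k.\)

\begin{corollary}
Suppose \((\mathrm{C}\nu)\) holds and \(0<a\leq\sqrt{\delta_i}\leq b\) for all \(i.\) Then
\begin{equation}\label{dyadic}
\Pp(M_\nu(X)>t)\leq(3+5\log(b/a))\cdot\Pp(M_\nu(Y)>t)\qquad(t\in\R).
\end{equation}
\end{corollary}

\begin{proof}
At most \(1+\log_2(b/a)\) of the sets \(J=\{i:2^la\leq\sqrt{\delta_i}<2^{l+1}a\},\) \(l\geq0,\) are nonempty. On each of them, Theorem~\ref{tails}\((a)\) applies with \(\Pp(\zeta\geq0)=1/3,\) so
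\[\Pp(M_\nu(X_J)>t)\leq3\,\Pp(M_\nu(Y_J)>t)\leq3\,\Pp(M_\nu(Y)>t).\]
Sum over \(J\) and use \(3/\log2<5.\)
\end{proof}

\begin{remark}
Under (\ref{c1}), inequality (\ref{mou}) is a limiting case of (\ref{wick1}). Take \(\mu_i=m-\Sigma^X_{ii}/2,\) divide by \(m^m,\) and let \(m\to\infty.\) By Lemma~\ref{hermite}, \(m^{-m}W_m(m+v,\delta)\) is at most \(e^v\) and has limit superior at most \(e^{v-\delta/2}.\)
\end{remark}

\subsection{Proof of Theorem~\ref{moments}}\label{p1}

\subsection*{Part I}

Begin with \((a).\) Adding \(\epsilon I\) to \(\Sigma^Y\) preserves (\ref{c1}), and \(W_m\) is continuous with \(0\leq W_m(y,\delta)\leq y_+^m.\) By dominated convergence, it can be assumed that all \(\delta_i>0.\)

Let \(U=H_m(\cdot,1)\) on \([z_m,\infty).\) Since \(U'(z_m)>0,\) it extends to a \(C^2\) function on \(\R,\) still called \(U,\) that has positive derivative and is affine near \(-\infty\) (for \(m=1,\) take \(U(z)=z\)). By Lemma~\ref{hermite}, \(U''/U'\) tends to \(0\) at \(+\infty,\) so it is bounded on \(\R.\) Append a coordinate \(X_0=Y_0=0,\) which preserves (\ref{c1}). Fix \(u_0\in(0,1),\) and on \([u_0,1]\times\R\) consider the moderate functions
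\[h_0=0,\qquad h_i(u,y)=(u\delta_i)^{m/2}\,U\Big(\frac{y+\mu_i}{\sqrt{u\delta_i}}\Big)\quad(1\leq i\leq k).\]
As \(U<0\) to the left of \(z_m,\)
\[h(u,x):=\max_{0\leq i\leq k}h_i(u,x_i)=\max_{1\leq i\leq k}W_m(x_i+\mu_i,u\delta_i).\]
The two hypotheses of Lemma~\ref{mono} are checked next, at a given point \((u,x).\)

Hypothesis (i) is trivial for \(i=0.\) If \(i\geq1\) attains the maximum, then \(z=(x_i+\mu_i)/\sqrt{u\delta_i}\geq z_m,\) and (\ref{ode}) gives
\[\partial_uh_i+\frac{\delta_i}2\partial_y^2h_i=\frac{\delta_i}2(u\delta_i)^{m/2-1}\big(U''(z)-zU'(z)+mU(z)\big)=0.\]

For (ii), put \(q_0=0.\) For \(i\geq1,\) let \(y_i\geq x_i\) solve \(h_i(u,y_i)=h(u,x),\) and put \(q_i=\partial_yh_i(u,y_i)>0.\) Integrating \(|\partial_y^2h_i|\leq C\partial_yh_i\) over \([x_i,y_i]\) yields
\[|\partial_yh_i(u,x_i)-q_i|\leq C(h(u,x)-h_i(u,x_i)).\]
It remains to see that \(q_i\) is a nondecreasing function of \(\delta_i.\) If \(h=h(u,x)=0,\) then \(q_i=(u\delta_i)^{(m-1)/2}U'(z_m)\) and this is clear. If \(h>0,\) then \(v_i=(y_i+\mu_i)/\sqrt{u\delta_i}>z_m\) satisfies
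\[U(v_i)=h\cdot(u\delta_i)^{-m/2},\qquad q_i=(u\delta_i)^{(m-1)/2}U'(v_i)=mh^{1-1/m}\,(U^{1/m})'(v_i).\]
By the first identity \(v_i\) decreases as \(\delta_i\) grows, and by Lemma~\ref{hermite} \(U^{1/m}\) is concave on \((z_m,\infty).\) This proves (ii). (The properties of \(U\) just used are immediate for \(m=1.\))

Lemma~\ref{mono} now gives \(\E[h(u_0,Z(u_0))]\leq\E[h(1,Y)],\) and (\ref{wick1}) follows by dominated convergence as \(u_0\to0.\)

\subsection*{Part II}

Consider \((b).\) Since \(W_m\) is nondecreasing in \(y,\) doubling turns (\ref{wick1}) with \(\mu=0\) into (\ref{wick2}). The last claim of Lemma~\ref{hermite} then gives (\ref{wick3}).

Suppose (\ref{wick3}) holds with a constant \(\lambda>0\) in place of \(m-1.\) Taking \(k=1,\) \(Y=g,\) \(X=\sqrt{1-\delta}\,g,\) and comparing the derivatives of the two sides at \(\delta=0^+\) gives
\[-\frac m2\E[|g|^m]\leq-\frac{\lambda m}2\E[|g|^{m-2}].\]
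As \(\E[|g|^m]=(m-1)\E[|g|^{m-2}],\) this forces \(\lambda\leq m-1.\)

\subsection*{Part III}

Let \(0<m<1\) and \(b^2=\max_i\delta_i.\) For \(\lambda>0,\) apply Lemma~\ref{mono} on \([0,1]\) to the doubled vectors, with \(h_i(u,y)=-\exp(-\lambda y-\lambda^2u\delta_i/2).\) Hypothesis (i) holds with equality. Since \(\partial_yh_i=-\lambda h_i,\) hypothesis (ii) holds with all \(q_i\) equal to \(-\lambda h.\) Therefore
\[\E[1-e^{-\lambda M_2(X)}]\leq\E[1-e^{-\lambda M_2(Y)-\lambda^2b^2/2}]=\E[1-e^{-\lambda(M_2(Y)+\mathrm ibg)}],\]
with \(g\) independent of \(Y.\) The inequality in \((c)\) follows from Fubini's theorem and
\[w^m=\frac m{\Gamma(1-m)}\int_0^\infty(1-e^{-\lambda w})\lambda^{-1-m}\,d\lambda\qquad(\operatorname{Re}w\geq0).\]

To see that (\ref{dia}) fails, let \(\rho=\sqrt{1-\epsilon^2},\) \(Y=(2g,g)\) and \(X=(2\rho g,\rho g+\epsilon g').\) Then \(\delta_1=4\epsilon^2,\) \(\delta_2=0,\) \(\Delta_{12}=2\epsilon^2,\) so (\ref{c2}) holds. On the event \(\{|g|\leq\epsilon,g'\geq4\},\) one has \(|X_1|\leq2\epsilon\) and \(|X_2|\geq3\epsilon.\) Thus for some \(c_m>0,\)
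\[\E[M_2(X)^m]\geq\rho^m\E[M_2(Y)^m]+c_m\epsilon^{1+m}.\]
Because \(1-\rho^m=O(\epsilon^2),\) this exceeds \(\E[M_2(Y)^m]\) for small \(\epsilon.\)\qed

\subsection{Proof of Theorem~\ref{tails}}\label{p2}

By doubling, it is enough to prove \((a)\) and \((b)\) for \(\nu=1.\)

\subsection*{Part I}

For \((a),\) suppose first that \(a>0.\) The distribution function \(\Psi\) of \(-\zeta\) is \(C^2,\) with
\[\Psi'(z)=\frac2{a+b}\,\phi\Big(\frac z{s(z)}\Big),\qquad s(z)=\begin{cases}a,&z<0,\\b,&z\geq0.\end{cases}\]
This is the known self-similar profile of the heat equation with uncertain variance (see Peng and Zhou~\cite{peng}). Fix \(u_1\in(0,1),\) and for all \(i\) let \(h_i(u,y)=\Psi(z),\) where \(z=(y-t)/\sqrt{1-u}\) and \(0\leq u\leq u_1.\) Since \(a^2\leq\delta_i\leq b^2,\)
\[\partial_uh_i+\frac{\delta_i}2\partial_y^2h_i=\frac{z\Psi'(z)}{2(1-u)}\Big(1-\frac{\delta_i}{s(z)^2}\Big)\geq0,\]
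which is hypothesis (i) of Lemma~\ref{mono}. Hypothesis (ii) holds with all \(q_i\) equal to \(\partial_yh_1(u,M_1(x)),\) as is seen by integrating \(|\Psi''(z)|\leq|z|\Psi'(z)/a^2.\) Hence
\[\Pp(M_1(X)+\zeta>t)=\E[\Psi(M_1(X)-t)]\leq\E\Big[\Psi\Big(\frac{M_1(Z(u_1))-t}{\sqrt{1-u_1}}\Big)\Big].\]
Letting \(u_1\to1\) and using Fatou's lemma,
\begin{equation}\label{weak}
\Pp(M_1(X)+\zeta>t)\leq\Pp(M_1(Y)\geq t).
\end{equation}
If \(a=0,\) add \(\epsilon I\) to \(\Sigma^Y\) and \(\epsilon\) to \(a^2\) and \(b^2.\) Then (\ref{weak}) survives the limit \(\epsilon\to0\) by the portmanteau theorem. Applying (\ref{weak}) at levels decreasing to \(t\) proves \((a),\) and with it (\ref{dyadic}).

\subsection*{Part II}

For \((b),\) let \(\sigma^2=\max_i\Sigma^Y_{ii},\) which can be assumed positive. Put \(\tau=t/\sigma\) and \(p=\Pp(M_1(Y)>t)\geq\oP(\tau).\) If \(\tau\leq1,\) then \(p>1/7\) and there is nothing to prove. Otherwise set
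\[\theta=\sqrt{\tau^2+2\log k},\qquad\eta=t/\theta^2,\]
and split the indices into
\[J_1=\{i:\Sigma^X_{ii}<t^2/\theta^2\},\qquad J_2=\{i\notin J_1:\delta_i\leq\eta^2\},\qquad J_3=\{i\notin J_1:\delta_i>\eta^2\}.\]
Empty sets are ignored below. As \(e^{x^2/2}\oP(x)\) is decreasing,
\[\Pp(M_1(X_{J_1})>t)\leq k\oP(\theta)\leq ke^{-(\theta^2-\tau^2)/2}\oP(\tau)\leq p.\]
On \(J_2,\) use Lemma~\ref{shift}, and then part \((a)\) with \(a=0,b=\eta:\)
\[\Pp(M_1(X_{J_2})>t)\leq e^3\,\Pp(M_1(X_{J_2})>t+\eta)\leq\frac{e^3p}{\Pp(|g|\leq1)}\leq30p.\]
For \(i\in J_3,\) one has \(\delta_i\leq\sigma^2-t^2/\theta^2=2\sigma^2\theta^{-2}\log k,\) so
\[1<\frac{\sqrt{\delta_i}}\eta\leq\frac\theta\tau\sqrt{2\log k}\leq1+2\log k.\]
By (\ref{dyadic}), \(\Pp(M_1(X_{J_3})>t)\leq(3+5\log(1+2\log k))p.\) The three bounds add up to \((b).\)

\subsection*{Part III}

The example for \((c)\) contracts a segment onto a logarithmic spiral. Its deterministic offsets are imitated by maxima of many independent variables, a device taken from Vitale~\cite{vitale}.

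Fix an integer \(n\geq2,\) and let \(\epsilon=e^{-n}/(2n^2).\) Let \(N\) be the least integer for which \(L=\E[\max_{j\leq N}|\xi_j|]\geq2n/\epsilon.\) As \(L\geq c\sqrt{\log N}\) for every \(N,\) this gives \(\log N\leq Cn^6e^{2n}.\) By Gaussian concentration, \(S=\max_{j\leq N}|\xi_j|/L\) satisfies
\[\Pp(|S-1|>\epsilon)\leq2e^{-2n^2}.\]
For \(0\leq l\leq n,\) put
\[\alpha_l=e^{-l},\qquad G_l=g\cos(l/n)+g'\sin(l/n),\qquad\rho=(1+n^{-2})^{-1/2},\]
and define vectors of dimension \(k_n=2N(n+1)\) by
\[X_{l,j,\pm}=\rho\alpha_lG_l\pm n(1-\alpha_l)\frac{\xi_j}L,\qquad Y_{l,j,\pm}=\alpha_lg\pm n(1-\alpha_l)\frac{\xi_j}L.\]
The entry of \(\Delta\) at two indices with first components \(l,l'\) is \(\alpha_l\alpha_{l'}(1-\rho^2\cos\frac{l-l'}n)\geq0.\) Since \(\rho^2/n^2=1-\rho^2,\) it is at most
\[(1-\rho^2)\alpha_l\alpha_{l'}\Big(1+\frac{(l-l')^2}2\Big)\leq(1-\rho^2)\alpha_l\alpha_{l'}\cosh(l-l')=(1-\rho^2)\frac{\alpha_l^2+\alpha_{l'}^2}2.\]
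The diagonal entries are \((1-\rho^2)\alpha_l^2,\) so (\ref{c2}) holds.

Take \(t=n(1+\epsilon).\) From \(M_2(Y)\leq\max(|g|,nS),\)
\[0<\Pp(M_2(Y)>t)\leq\Pp(|g|>n)+2e^{-2n^2}\leq\frac2ne^{-n^2/2}.\]
On the event \(\{S\geq1-\epsilon\},\) for every \(l,\)
\[M_2(X)\geq\rho\alpha_lG_l+n(1-\alpha_l)-n\epsilon.\]
The right-hand side exceeds \(t\) as soon as \(\rho G_l>n+2n\epsilon e^n=n\rho^{-2}.\) Write \((g,g')=R(\cos\Theta,\sin\Theta).\) If \(0\leq\Theta\leq1,\) then some \(l\) has \(G_l\geq R\cos\frac1{2n}\geq\rho R.\) Hence \(M_2(X)>t\) on the intersection of the independent events
\[\{S\geq1-\epsilon\},\qquad\{0\leq\Theta\leq1\},\qquad\{R>n\rho^{-4}\}.\]
As \(n^2\rho^{-8}\leq n^2+6,\)
\[\Pp(M_2(X)>t)\geq\frac12\cdot\frac1{2\pi}\cdot e^{-3-n^2/2}\geq\frac n{8\pi e^3}\,\Pp(M_2(Y)>t).\]
Doubling gives an example for \(\nu=1\) with the same ratio, and \(\log\log(2k_n)\leq C'n\) for an absolute constant \(C'.\) For large \(k,\) take \(n=\lfloor(\log\log k)/C'\rfloor\) and pad both vectors with zeros. The finitely many remaining \(k\) are covered by \(X=Y\neq0,\) after decreasing \(c.\)\qed

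\subsection{Proof of Theorem~\ref{threshold}}\label{p3}

\subsection*{Part I}

By right continuity, it suffices to treat \(t>\sigma\sqrt{k-2}.\) Neither maximum has an atom at \(t>0.\) Adding \(\epsilon I\) to both covariances and letting \(\epsilon\to0,\) one may thus assume that they are positive definite.

Let \(\varphi_u\) be the density of \(Z(u),\) and \(\Sigma=\Sigma^X+u\Delta\) its covariance. Put \(Q=\{x:M_\nu(x)\leq t\}\) and \(Q_i=\{x\in Q:x_i=t\}.\) Write
\[\Delta_{ij}=\tfrac12(\delta_i+\delta_j)r_{ij}-s_{ij},\]
with \(r,s\) symmetric, as follows. For \(\nu=1,\) take all \(r_{ij}=1,\) so that \(s_{ij}\geq0\) and \(s_{ii}=0.\) For \(\nu=2,\) take \(s=0,\) \(|r_{ij}|\leq1\) and \(r_{ii}=1.\) In both cases the point \(w^i=(tr_{ij})_{1\leq j\leq k}\) lies in the face \(Q_i,\) and
\[\partial_u\varphi_u=\frac12\sum_{i,j}\Delta_{ij}\partial_i\partial_j\varphi_u=\frac1{2t}\sum_i\delta_i\,\partial_i\langle w^i,\nabla\varphi_u\rangle-\frac12\sum_{i\neq j}s_{ij}\partial_i\partial_j\varphi_u.\]
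Integrate this over \(Q.\) When \(\nu=1,\) \(\int_Q\partial_i\partial_j\varphi_u\geq0\) for \(i\neq j.\) When \(\nu=2,\) the faces \(Q_i\) and \(-Q_i\) contribute equally, because \(\nabla\varphi_u\) is odd. Consequently,
\begin{equation}\label{faces}
\frac d{du}\Pp(Z(u)\in Q)\leq-\frac\nu{2t}\sum_i\delta_i\int_{Q_i}\langle w^i,\Sigma^{-1}x\rangle\varphi_u(x)\,dx,
\end{equation}
the integrals being \((k-1)\)-dimensional.

The map \(\Sigma^{-1/2}\) sends \(\{x_i=t\}\) to a hyperplane at distance \(t/\sqrt{\Sigma_{ii}}\) from \(0.\) Identify this hyperplane isometrically with \(\R^{k-1},\) taking its point nearest to \(0\) as the origin. Then \(Q_i\) and \(w^i\) become a closed convex set \(K\) and a point \(w\in K,\) and the \(i\)-th integral in (\ref{faces}) is a positive multiple of
\[\int_K\Big(\frac{t^2}{\Sigma_{ii}}+\langle w,y\rangle\Big)e^{-|y|^2/2}\,dy.\]
Since \(t^2/\Sigma_{ii}\geq k-2,\) this is nonnegative by Lemma~\ref{bary} with \(d=k-1.\) Hence \(\Pp(Y\in Q)\leq\Pp(X\in Q).\)

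\subsection*{Part II}

For optimality, let \(n=k-1\geq2,\) and fix \(0<t<\sqrt{n-1}\) and \(\kappa>0.\) With \(\bar\xi\) the average of \(\xi_1,\dots,\xi_n,\) and \(0\leq\alpha<\pi/2,\) put
\[V_j=g+\kappa(\xi_j-\bar\xi)\quad(1\leq j\leq n),\qquad T_\alpha=g+\epsilon(g\cos\alpha+g'\sin\alpha).\]
Take \(X=(V,T_\alpha)\) and \(Y=(V,T_0).\) Then \(\delta_k=2\epsilon(1-\cos\alpha),\) \(\Delta_{jk}=\Delta_{kj}=\delta_k/2\) for \(j\leq n,\) and the other entries of \(\Delta\) vanish. So (\ref{c1}) and (\ref{c2}) hold. Using symmetry when \(\nu=2,\)
\[\Pp(M_\nu(V,T_\alpha)>t)=\Pp(M_\nu(V)>t)+\nu\,\Pp(M_\nu(V)\leq t,\ T_\alpha>t).\]
Let \(D_j=t-V_j\) and \(A_\alpha=t\cos\alpha+g'\sin\alpha.\) The average of the \(D_j\) is \(t-g,\) so the last event says that
\[D_1,\dots,D_n\geq0,\qquad\frac1n\sum_jD_j<\frac{\epsilon A_\alpha}{1+\epsilon\cos\alpha},\]
together with \(D_1,\dots,D_n\leq2t\) if \(\nu=2.\) The vector \(D\) is independent of \(g'\) and has a bounded, continuous, positive density on \(\R^n.\) By dominated convergence, the event has probability \(\epsilon^n(c\,\E[(A_\alpha)_+^n]+o(1))\) as \(\epsilon\to0,\) where \(c>0\) does not depend on \(\alpha.\) As \(\alpha\to0,\)
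\[\E[(A_\alpha)_+^n]=t^n+\frac n2t^{n-2}(n-1-t^2)\alpha^2+O(\alpha^4).\]
Fix a small \(\alpha>0\) for which this exceeds \(t^n=\E[(A_0)_+^n].\) Then \(\Pp(M_\nu(X)>t)>\Pp(M_\nu(Y)>t)\) for all small \(\epsilon.\) Finally, \(1\leq\sigma^2\leq\max(1+\kappa^2,(1+\epsilon)^2),\) so \(t/\sigma\) can be made arbitrarily close to \(\sqrt{k-2}.\)\qed

\subsection{Auxiliary Lemmas}\label{aux}

This subsection proves the monotonicity principle used for Theorems~\ref{moments} and~\ref{tails} (Lemma~\ref{mono}), the properties of Wick powers (Lemma~\ref{hermite}), an anti-concentration bound (Lemma~\ref{shift}), and the barycenter estimate (Lemma~\ref{bary}).

\begin{lemma}\label{mono}
Suppose (\ref{c1}) holds. Let \(0\leq u_0<u_1\leq1,\) let \(h_1,\dots,h_k\) be moderate on \([u_0,u_1]\times\R,\) and put \(h(u,x)=\max_ih_i(u,x_i).\) Assume there is a constant \(C\) such that at every \((u,x):\)

\noindent\emph{(i)} \((\partial_uh_i+\frac{\delta_i}2\partial_y^2h_i)(u,x_i)\geq0\) for each \(i\) that attains the maximum;

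\noindent\emph{(ii)} there are \(q_1,\dots,q_k\geq0\) such that for all \(i,j,\)
\[(q_i-q_j)(\delta_i-\delta_j)\geq0,\qquad|\partial_yh_i(u,x_i)-q_i|\leq Ce^{C|x|}(h(u,x)-h_i(u,x_i)).\]
Then \(\E[h(u_0,Z(u_0))]\leq\E[h(u_1,Z(u_1))].\)
\end{lemma}

\begin{proof}
For \(\beta>0,\) let \(f_\beta(u,x)=\beta^{-1}\log\sum_ie^{\beta h_i(u,x_i)}.\) This function is moderate, and \(0\leq f_\beta-h\leq\beta^{-1}\log k.\) Write
\[p_i=\partial_yh_i,\qquad r_i=h-h_i\geq0,\qquad\pi_i=e^{\beta(h_i-f_\beta)}\leq e^{-\beta r_i}.\]
Since \(\sum_i\pi_i=1,\) the integrand in (\ref{GI}) for \(f_\beta\) equals
\begin{equation}\label{soft}
\sum_i\pi_i\Big(\partial_uh_i+\frac{\delta_i}2\partial_y^2h_i\Big)+\frac\beta4\sum_{i,j}\pi_i\pi_j\big(\delta_ip_i^2+\delta_jp_j^2-2\Delta_{ij}p_ip_j\big).
\end{equation}
By (\ref{c1}) and the first half of (ii),
\[\delta_iq_i^2+\delta_jq_j^2-2\Delta_{ij}q_iq_j\geq(q_i-q_j)(\delta_iq_i-\delta_jq_j)\geq0.\]
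By the second half of (ii), replacing \(q\) with \(p\) changes the left-hand side by at most \(C'e^{C'|x|}(r_i+r_j).\) Together with (i), this bounds (\ref{soft}) from below by
\[-C''e^{C''|x|}\Big(\sum_{i:\,r_i>0}e^{-\beta r_i}+\sum_{i,j}\beta(r_i+r_j)e^{-\beta(r_i+r_j)}\Big),\]
with \(C''\) independent of \(\beta,u,x.\) The bracket is at most \(k+k^2,\) and it tends to \(0\) pointwise as \(\beta\to\infty.\) Integrating (\ref{GI}) over \([u_0,u_1]\) and using dominated convergence proves the claim.
\end{proof}

\begin{lemma}\label{hermite}
Let \(m>1\) and \(U=H_m(\cdot,1).\) Then \(U\) is smooth on \((0,\infty),\) where
\begin{equation}\label{ode}
U''-zU'+mU=0,
\end{equation}
and \(U\sim z^m,\) \(U'\sim mz^{m-1},\) \(U''\sim m(m-1)z^{m-2}\) as \(z\to\infty.\) It has a largest zero \(z_m>0,\) and \(U'>0\) on \([z_m,\infty).\) On \((z_m,\infty),\) \(0<U(z)<z^m\) and \(U^{1/m}\) is concave. If \(m\geq2,\) then \(z_m^2\geq m-1\) and \(U(z)\leq(z^2-m+1)^{m/2}\) for \(z\geq z_m.\)
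\end{lemma}

\begin{proof}
Differentiation under the expectation and dominated convergence give the smoothness and the asymptotics. Gaussian integration by parts gives
\[U(z)=z\E[(z+\mathrm ig)^{m-1}]-(m-1)\E[(z+\mathrm ig)^{m-2}],\]
which is (\ref{ode}). For the Tur\'an expression \(D=(m-1)(U')^2-mUU'',\) equation (\ref{ode}) and its derivative yield
\[(\phi U')'=-m\phi U,\qquad(\phi U'')'=-(m-1)\phi U',\qquad(\phi D)'=-\phi U'U''.\]
Let \(z_m=\inf\{z\geq0:U>0\text{ on }(z,\infty)\}.\) Integrating the three identities in turn from \(z\) to \(\infty\) shows that \(U',U'',D\) are positive on \((z_m,\infty),\) and that \(U'(z_m^+)>0.\) On this interval,
\[(U^{1/m})''=-m^{-2}U^{1/m-2}D<0,\qquad(z^{-m}U)'=z^{-m-1}U''>0,\]
so \(U^{1/m}\) is concave and \(U(z)<z^m.\) If \(z_m\) were \(0,\) convexity would give \(U'(0^+)z\leq U(z)<z^m\) for all \(z>0,\) which fails near \(0.\) Thus \(z_m>0,\) and it is the largest zero of \(U.\)

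Now let \(m\geq2,\) \(B(z)=(z^2-m+1)^{m/2}\) and \(z_*=\max(z_m,\sqrt{m-1}).\) For \(z>z_*,\)
\[\big(\phi\cdot(B'U-BU')\big)'=\phi U\cdot(B''-zB'+mB)=m(m-1)(m-2)\,\phi U\cdot(z^2-m+1)^{m/2-2}\geq0.\]
As \(\phi\cdot(B'U-BU')\) vanishes at infinity, it is nonpositive. Hence \(B/U\) is nonincreasing with limit \(1,\) and \(U\leq B\) on \([z_*,\infty).\) If \(z_m<\sqrt{m-1},\) this would give \(0<U(z_*)\leq B(z_*)=0.\) So \(z_*=z_m.\)
\end{proof}

The conditioning argument in the next lemma is that of Chernozhukov, Chetverikov and Kato~\cite{cck}. Treating coordinates of small variance separately, as was done with \(J_1\) above, also occurs in the density bound of Vijaykumar~\cite{vijaykumar}.

\begin{lemma}\label{shift}
Let \(t>0\) and \(\theta\geq1.\) If \(V\) is a centered Gaussian vector whose entries have standard deviations \(s_i\geq t/\theta,\) then
\[\Pp(M_1(V)>t)\leq e^3\,\Pp(M_1(V)>t+t/\theta^2).\]
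\end{lemma}

\begin{proof}
Let \(G_i=V_i/s_i,\) \(\theta_i=t/s_i\in(0,\theta]\) and \(T=\max_i(G_i-\theta_i),\) and let \(I\) be the least index attaining this maximum. The event \(\{M_1(V)>t\}\) is \(\{T>0\},\) while \(T>1/\theta\) implies \(M_1(V)>t+t/\theta^2.\)

Fix \(i,\) let \(\rho_{ij}=\E[G_iG_j],\) and condition on the vector \((G_j-\rho_{ij}G_i)_j,\) which is independent of \(G_i.\) As \(\rho_{ij}\leq1,\) every \(G_i-G_j\) is then a nondecreasing function of \(G_i.\) So up to a null set, \(\{I=i\}=\{G_i>r\}\) for some \(r\in[-\infty,\infty].\) The conditional probabilities of \(\{I=i,T>0\}\) and \(\{I=i,T>1/\theta\}\) are
\[\oP(\max(r,\theta_i))\qquad\text{and}\qquad\oP(\max(r,\theta_i+1/\theta)).\]
Unless both vanish, the logarithm of their ratio is at most the integral of \(\phi/\oP\) over \([\theta_i,\theta_i+1/\theta].\) Since \(\phi(x)/\oP(x)\leq x+1\) for \(x\geq0,\) this integral is at most \((\theta+2)/\theta\leq3.\) Take expectations and sum over \(i.\)
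\end{proof}

\begin{lemma}\label{bary}
If \(d\geq2,\) \(K\subset\R^d\) is closed and convex, and \(w\in K,\) then
\[\int_K(d-1+\langle w,y\rangle)e^{-|y|^2/2}\,dy\geq0.\]
\end{lemma}

\begin{proof}
Use polar coordinates \(y=w+r\omega\) centered at \(w.\) For a unit vector \(\omega,\) the condition \(y\in K\) reads \(0\leq r\leq R\) for some \(R\in[0,\infty].\) With \(c=-\langle w,\omega\rangle,\)
\[|y|^2=(r-c)^2+|w|^2-c^2,\qquad\langle w,y\rangle=|w|^2-cr\geq-c(r-c).\]
It is therefore enough to show that
\[\int_0^R\big(d-1-c(r-c)\big)r^{d-1}\phi(r-c)\,dr\geq0.\]
For \(c\leq0\) the integrand is nonnegative. For \(c>0\) it changes sign once, from positive to negative, so it suffices to consider \(R=\infty.\) The integrals \(I_j=\int_0^\infty r^j\phi(r-c)\,dr\) satisfy \(I_1-cI_0=\phi(c)\) and \(I_{j+1}-cI_j=jI_{j-1}\) for \(j\geq1.\) Hence the integral in question equals
\[(d-1)I_{d-1}-c(I_d-cI_{d-1})=(d-1)(I_{d-1}-cI_{d-2})>0.\qedhere\]
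\end{proof}

\end{document}
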